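\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{O}}
\newcommand{\checks}{\stackrel{?}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Interactive Certificates for the Frobenius Form\\ and the Smith Form of a Sparse Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Kaltofen, Thom\'e and Villard showed that, over a large enough field,
the minimal polynomial and the determinant of a sparse or structured
$n\times n$ matrix can be verified interactively with one matrix-vector
product and a linear number of field operations. We certify the whole
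Frobenius normal form within the same verification bound: one product and
$13n+o(n)$ further operations. The protocol has four rounds and linear
communication, and it is perfectly complete. It uses no preconditioner and is
sound over every field with at least $5n$ elements. We then give a
constant-round certificate for the Smith form of a sparse integer matrix of
any rank. If the matrix has at most $N\ge n$ non-zero entries of $b$ bits,
the communication is $\softO(nb)$ bits and the verification takes an expected
$\softO(Nb)$ bit operations. This answers a question of Dumas.
\end{abstract}

\section{Introduction}

Let $\F$ be an exact field and let $A\in\F^{n\times n}$ be given by a
procedure that multiplies it by a vector in $\mu(A)$ operations. The matrix is
similar to its \emph{Frobenius form}, the block diagonal matrix of the
companion matrices of unique monic non-constant polynomials $f_1,\ldots,f_k$
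with $f_{j+1}\mid f_j$. These are the \emph{invariant factors} of $A$. The
first is the minimal polynomial, which Wiedemann's algorithm~\cite{Wie86}
computes, and their product is the characteristic polynomial.

We work with the \emph{interactive certificates} of~\cite{DK14}. A
\emph{Prover}, Peggy, commits to a result. In each \emph{round} a
\emph{Verifier}, Victor, sends a random challenge and Peggy responds. The
protocol is \emph{perfectly complete} if an honest Peggy always gets a correct
result accepted. It is \emph{sound} if, whatever she does, an incorrect result
is accepted with probability less than $1$; repetition then makes this
probability as small as desired. No cryptographic assumption is made.

In this model, Dumas, Kaltofen, Thom\'e and Villard~\cite{DKTV16} certify the
minimal polynomial, the determinant and the characteristic polynomial with
$\mu(A)+O(n)$ operations for Victor. Their best determinant certificate costs
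$\mu(A)+13n+o(n)$, over fields with at least $\max\{n^2-n,5n-2\}$ elements.
Our main result, Theorem~\ref{thm:frob}, is that \emph{all} the invariant
factors can be certified in $\mu(A)+13n+o(n)$ operations, with perfect
completeness, as soon as the field has $5n$ elements. Victor thus obtains a
complete set of similarity invariants for the price of the determinant. In the
notation of~\cite{DKTV16} for reductions between certificates, we have
\textsc{Frobenius}$\prec$\textsc{MatVecMult}.

Earlier approaches are either generic or problem-specific. The generic
protocol of~\cite{GKR08} has a fast Verifier for circuits of small depth, and
fast parallel algorithms for the Frobenius form exist~\cite{Vil97}. That route
takes a polylogarithmic number of rounds, and Peggy has to evaluate the
parallel circuit.

Among problem-specific certificates, the one in~\cite{DK14} for the Frobenius
form transmits a change of basis, whose size is quadratic even if $A$ is
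sparse. Villard's low rank perturbations~\cite{Vil00} isolate the invariant
factors one at a time, but on the order of $\sqrt n$ of them may be distinct.
With these perturbations, Eberly~\cite{Ebe16} certifies that the \emph{number}
of non-trivial invariant factors is above or below a threshold $k$, at
verification cost $\softO(nk)+O(\mu(A))$. Later protocols treat rank profiles
and the determinant~\cite{DKLP20}, and the Hermite and Popov forms of
polynomial matrices~\cite{LNPRR21}. They do not give the invariant factors.

The size of the change of basis is also the obstacle for the Smith form of a
sparse matrix, whose certification is the first open problem in Dumas's
survey~\cite[Sec.~4]{Dum18}. Theorem~\ref{thm:smith} solves it for integer
matrices, with a constant number of rounds and soft-linear verification,
through a reduction \textsc{Smith}$\prec$\textsc{CharPoly}. Throughout,
$\softO$ hides logarithmic factors.

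The certificates of~\cite{DKTV16} keep some advantages when only the minimal
polynomial or the determinant is wanted:
\begin{itemize}
\item They have one or two rounds, where we need four.
\item For the determinant they communicate $5n$ field elements. We communicate
  up to $6n$, besides the invariant factors and up to $n$ positions.
\item Their Prover needs $O(n)$ matrix-vector products and $n^{2+o(1)}$ other
  operations. Ours needs $O(n)$ products, some with $A^T$, quadratic storage,
  and $\softO(\min\{kn^2,n^\omega\})$ other operations, where $\omega$ is an
  exponent for matrix multiplication (Theorem~\ref{thm:prover}).
\end{itemize}

Section~\ref{sec:sparse} shows that Krylov spaces of maximal dimension have
sparse generators. Section~\ref{sec:dual} characterizes the invariant factors
by two linear conditions on a family of dual vectors.
Section~\ref{sec:frob} verifies these conditions without transmitting the
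family, and Section~\ref{sec:cons} specializes the result to the usual
invariants. Section~\ref{sec:smith} treats the Smith form.

\section{Sparse generators for Krylov spaces}\label{sec:sparse}

The vectors that split $\F^n$ into a direct sum of cyclic subspaces may be
dense. We only ask that each vector have maximal order \emph{modulo} the
Krylov space of the previous ones, and such vectors can be taken sparse. The
argument is close to the use of left eigenvectors in sparse
controllability~\cite{Ols14}. For a subspace $W$, let $W^\perp$ be the space
of row vectors that vanish on $W$.

\begin{lemma}\label{lem:sparse}
Let $\F$ be any field, let $W\ne\F^n$ be an $A$-invariant subspace, and let
$f$ be the minimal polynomial of $A$ acting on $\F^n/W$. There is a vector $v$
with at most $\deg(f)$ non-zero entries such that, for $g\in\F[\lambda]$, we
have $g(A)v\in W$ if and only if $f\mid g$.
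\end{lemma}

\begin{proof}
Let $p_1,\ldots,p_m$ be the distinct monic irreducible factors of $f$. The
image of $(f/p_i)(A)$ is not contained in $W$, so there is $\psi_i\in W^\perp$
with $\phi_i=\psi_i\,(f/p_i)(A)\ne0$. We have
$\phi_i\,p_i(A)=\psi_if(A)=0$. Since the $p_i$ are pairwise coprime,
$\phi_1,\ldots,\phi_m$ are linearly independent. The matrix with these rows
has $m$ independent columns, so the system $\phi_1v=\cdots=\phi_mv=1$ has a
solution with at most $m\le\deg(f)$ non-zero entries. For this solution
$f(A)v\in W$, and $(f/p_i)(A)v\notin W$ for every $i$.
\end{proof}

\section{The dual vectors}\label{sec:dual}

Let $R=(\lambda I_n-A)^{-1}=\sum_{i\ge0}A^i\lambda^{-1-i}$, so that $u^TRv$ is
the generating function of the Wiedemann sequence $(u^TA^iv)_{i\ge0}$. For a
polynomial $f$, the terms of $f(\lambda)R$ with negative exponent sum to
$f(A)R$. Hence
\begin{equation}\label{eq:poly}
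f(\lambda)\,u^TRv\in\F[\lambda]
\quad\Longleftrightarrow\quad u^Tf(A)A^iv=0\ \text{ for all } i\ge0,
\end{equation}
and in that case this polynomial has degree less than $\deg(f)$.

\begin{definition}
A \emph{frame} consists of vectors $v_1,\ldots,v_k\in\F^n$ and monic
polynomials $f_1,\ldots,f_k$ whose degrees $d_1\ge\cdots\ge d_k\ge1$ sum to
$n$. Its Krylov matrix is
\[
K=[K_1\ \cdots\ K_k]\in\F^{n\times n},\qquad
K_j=[v_j\ \ Av_j\ \cdots\ A^{d_j-1}v_j].
\]
We write $\varepsilon_j$ for the unit row vector whose $1$ is at the position
in $K$ of the last column of $K_j$.
\end{definition}

We consider two conditions on vectors $u_1,\ldots,u_k\in\F^n$:
\begin{align}
u_j^TK&=\varepsilon_j &&(1\le j\le k),\label{eq:dual}\\
u_j^Tf_j(A)&=0 &&(1\le j\le k).\label{eq:kill}
\end{align}
The vectors in~\eqref{eq:dual} are those from which Luenberger~\cite{Lue67}
builds the controller form of a linear system. The next two lemmas rearrange
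the classical construction of the Frobenius form around them. Note that $K$ is
not assumed to be invertible.

\begin{lemma}\label{lem:criterion}
If vectors satisfying~\eqref{eq:dual} exist for a frame, then $K$ is
non-singular, so they are unique. If moreover~\eqref{eq:kill} holds and
$f_{j+1}\mid f_j$ for all $j<k$, then $f_1,\ldots,f_k$ are the invariant
factors of $A$.
\end{lemma}

\begin{proof}
Take polynomials $g_l$ with $\deg(g_l)<d_l$, not all zero, and put
$x=\sum_lg_l(A)v_l$. Let $m$ be the minimum of $d_l-1-\deg(g_l)$ over the
non-zero $g_l$, attained at $l=j$. Every $\lambda^mg_l$ still has degree less
than $d_l$, so $A^mx$ is $K$ times the vector of their coefficients.
By~\eqref{eq:dual}, $u_j^TA^mx$ is the leading coefficient of $g_j$, which is
not zero. Thus $x\ne0$ and $K$ is non-singular. Every non-zero $x\in\F^n$ is
therefore of the above form, and has $u_j^TRx\ne0$ for some $j$.

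Under~\eqref{eq:kill}, each $f_j\,u_j^TRx$ is a polynomial of degree less than
$d_j$. So the linear map
\[
\F^n\longrightarrow\bigoplus_{j=1}^k\F[\lambda]/(f_j),\qquad
x\longmapsto\bigl(f_j\,u_j^TRx \bmod f_j\bigr)_j
\]
is injective, and it is bijective because $\sum_jd_j=n$. Since
$RA=\lambda R-I_n$, it carries $A$ to multiplication by $\lambda$. Hence $A$
is similar to the block diagonal matrix of the companion matrices of the
$f_j$, and the uniqueness of the Frobenius form concludes.
\end{proof}

\begin{lemma}\label{lem:exist}
Over any field, the invariant factors of $A$ belong to a frame for which
\eqref{eq:dual} and~\eqref{eq:kill} have a common solution, and in which
$v_1,\ldots,v_k$ have at most $n$ non-zero entries altogether.
\end{lemma}

\begin{proof}
Start with $W_0=\{0\}$. While $W_{j-1}\ne\F^n$, let $f_j$ be the minimal
polynomial of $A$ on $\F^n/W_{j-1}$ and take $v_j$ from
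Lemma~\ref{lem:sparse}. It has at most $d_j$ non-zero entries. The columns of
$K_j$ are independent modulo $W_{j-1}$, and with $W_{j-1}$ they span an
invariant subspace $W_j$. As the subspaces increase, $f_{j+1}\mid f_j$. At the
end $\sum_jd_j=n$ and $K$ is non-singular. The row
$u_j^T=\varepsilon_jK^{-1}$ vanishes on $W_{j-1}$, which contains the image of
$f_j(A)$. This gives~\eqref{eq:kill}, and the $f_j$ are the invariant factors
by Lemma~\ref{lem:criterion}.
\end{proof}

\section{A certificate for the Frobenius form}\label{sec:frob}

The frame of Lemma~\ref{lem:exist} has linear size, so Peggy can send it. The
$k$ dual vectors may have $kn$ non-zero entries, and she will reveal only one
random combination $u$ of them. The protocol is in Figure~\ref{fig:frob}.
Victor samples $\alpha,\beta,\gamma,r,\sigma$ uniformly and independently from
a finite set $S\subseteq\F$. He rejects any message that does not have the
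indicated sizes and degrees.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r@{\ }lcl|}
\hline
&\multicolumn{1}{c}{\emph{Prover}}&\emph{Communication}&
\multicolumn{1}{c|}{\emph{Verifier}}\\ \hline
1.&Frame of Lemma~\ref{lem:exist},&$\xrightarrow{\ (f_j),\,(v_j),\,(t_j)\ }$&
A frame; the $v_j$ have $\le n$ non-zeros in all;\\
&$t_j=f_j/f_{j+1}$ for $j<k$.&&$t_j$ is monic of degree $d_j-d_{j+1}$.\\[1ex]
2.&$v=\sum_l\alpha^{l-1}v_l$,&$\xleftarrow{\quad\alpha\quad}$&\\
&$a_j=f_j\,u_j^TRv$.&$\xrightarrow{\ a_1,\ldots,a_k\ }$&$\deg(a_j)<d_j$.\\[1ex]
3.&&$\xleftarrow{\quad\beta\quad}$&\\
&$u=\sum_j\beta^{j-1}u_j$.&$\xrightarrow{\quad u\quad}$&\\[1ex]
4.&&$\xleftarrow{\quad\gamma\quad}$&$\eta=\sum_{l=1}^k(\beta\gamma)^{l-1}$,\\
&$h=f_1\sum_l\gamma^{l-1}\lambda^{d_l}u^TRv_l$.&$\xrightarrow{\quad h\quad}$&
$\deg(h-\eta\lambda^{d_1})<d_1$.\\[1ex]
5.&&$\xleftarrow{\quad r,\,\sigma\quad}$&
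$\theta_l=f_1(r)\,(\sigma\alpha^{l-1}+\gamma^{l-1}r^{d_l})$.\\
&$w=\widehat w(r)$, see~\eqref{eq:w}.&$\xrightarrow{\quad w\quad}$&
Checks \eqref{eq:c1}, \eqref{eq:c2} and~\eqref{eq:c3}.\\
&&&Returns $f_1,\ldots,f_k$.\\ \hline
\end{tabular}
\caption{Certificate for all the invariant factors of $A$}\label{fig:frob}
\end{figure}

The three final checks are
\begin{align}
f_j(r)&\checks t_j(r)f_{j+1}(r)\qquad(1\le j<k),\label{eq:c1}\\
rw&\checks Aw+\sum_{l=1}^k\theta_lv_l,\label{eq:c2}\\
u^Tw&\checks h(r)+\sigma\sum_{j=1}^k\beta^{j-1}t_1(r)\cdots t_{j-1}(r)\,a_j(r).
\label{eq:c3}
\end{align}

Step~2 tests~\eqref{eq:kill}. Peggy must write each $u_j^TRv$ with denominator
$f_j$, and the $k$ numerators have only $n$ coefficients in total. Step~3
merges these $k$ claims into one claim about $u$. Step~4 forces $u$ to be the
right combination. It relies on the equivalence
\begin{equation}\label{eq:infty}
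u^TK=\sum_l\beta^{l-1}\varepsilon_l
\quad\Longleftrightarrow\quad
\lambda^{d_l}u^TRv_l=\beta^{l-1}+O(\lambda^{-1})\ \text{ for all } l,
\end{equation}
which holds because the polynomial part of $\lambda^{d_l}u^TRv_l$ is
$\sum_{i<d_l}(u^TA^iv_l)\lambda^{d_l-1-i}$. Step~5 evaluates a generating
function by having Peggy solve a shifted linear system, which is the central
device of~\cite{DKTV16}. The use of powers of one element in place of a random
vector comes from~\cite{KS93}.

We begin with completeness. For an honest Peggy the $a_j$ are polynomials of
degree less than $d_j$, by~\eqref{eq:poly} and~\eqref{eq:kill}. Since
$f_1(A)=0$, the matrix $f_1R$ is polynomial. So $h$ is a polynomial, and
$h=f_1\cdot(\eta+O(\lambda^{-1}))$ by~\eqref{eq:infty}, as Step~4 requires.
The vector
\begin{equation}\label{eq:w}
\widehat w(\lambda)=f_1R\,\sum_l
\bigl(\sigma\alpha^{l-1}+\gamma^{l-1}\lambda^{d_l}\bigr)v_l
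\end{equation}
is also polynomial. Multiplying it by $\lambda I_n-A$ and setting $\lambda=r$
gives~\eqref{eq:c2}. Multiplying it by $u^T$ gives
$h+\sigma\sum_j\beta^{j-1}(f_1/f_j)a_j$, whose value at $r$ is the right side
of~\eqref{eq:c3}. These are identities between polynomials, so they hold even
when $r$ is an eigenvalue. The protocol is therefore perfectly complete.

\medskip\noindent\emph{Proof of soundness:}
Suppose that the committed $f_1,\ldots,f_k$ are not the invariant factors. If
$f_j\ne t_jf_{j+1}$ for some $j$, then~\eqref{eq:c1} holds for fewer than $n$
values of $r$. We may thus assume that $f_j=t_jf_{j+1}$ for all $j<k$. Put
$v=\sum_l\alpha^{l-1}v_l$, and define from the messages $a_j$, $u$, $h$ that
Peggy actually sends
\[
E_1=f_1\Bigl(u^TRv-\sum_j\beta^{j-1}\frac{a_j}{f_j}\Bigr),\qquad
E_2=f_1\sum_l\gamma^{l-1}\lambda^{d_l}u^TRv_l-h.
\]
We first show that
\begin{equation}\label{eq:E}
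\operatorname{Prob}(E_1=E_2=0)\le 3(k-1)/|S|.
\end{equation}
We use repeatedly that if $x_1,\ldots,x_k$ lie in an $\F$-vector space and are
not all zero, then $\sum_j\xi^{j-1}x_j=0$ for at most $k-1$ values $\xi\in\F$.

Call $u$ \emph{wrong} if $u^TK\ne\sum_l\beta^{l-1}\varepsilon_l$. In that
case, by~\eqref{eq:infty}, the polynomial parts $P_l$ of
$\lambda^{d_l}u^TRv_l-\beta^{l-1}$ are not all zero. They are fixed before
$\gamma$ is drawn. The degree check on $h$ gives
$h/f_1=\eta+O(\lambda^{-1})$, so the polynomial part of $E_2/f_1$ is
$\sum_l\gamma^{l-1}P_l$, whatever $h$ is. A wrong $u$ thus leads to
$E_2\ne0$, except for at most $k-1$ values of $\gamma$. There are now two
cases.

\begin{itemize}
\item \emph{The system~\eqref{eq:dual} has no solution.} Then some
$\varepsilon_j$ is non-zero modulo the row space of $K$. Except for at most
$k-1$ values of $\beta$, so is $\sum_l\beta^{l-1}\varepsilon_l$, and every $u$
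is wrong.

\item \emph{It has a solution $u_1,\ldots,u_k$.} By
Lemma~\ref{lem:criterion}, $K$ is non-singular and $u_j^Tf_j(A)\ne0$ for some
$j$. Hence $u_j^Tf_j(A)A^iv_l\ne0$ for some $i$ and $l$. Except for at most
$k-1$ values of $\alpha$ we get $u_j^Tf_j(A)A^iv\ne0$, and
then~\eqref{eq:poly} shows that $u_j^TRv\ne a_j/f_j$ for every polynomial
$a_j$. As $a_1,\ldots,a_k$ are sent before $\beta$ is drawn,
\[
\sum_j\beta^{j-1}\Bigl(u_j^TRv-\frac{a_j}{f_j}\Bigr)\ne0
\]
except for at most $k-1$ values of $\beta$. If Peggy now sends
$u=\sum_j\beta^{j-1}u_j$, then $E_1\ne0$. Any other $u$ is wrong, because $K$
is non-singular.
\end{itemize}
This proves~\eqref{eq:E}.

Assume next that $E_1$ and $E_2$ are not both zero. They are fixed before $r$
and $\sigma$ are drawn. Let $c^A$ be the true characteristic polynomial. The
entries of $c^AR$ are polynomials of degree less than $n$, so $c^AE_1$ and
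$c^AE_2$ are polynomials of degree at most $n+2d_1-1$. Except for at most
$2n+2d_1-1$ values of $r$, we therefore have $c^A(r)\ne0$ and
$(E_1(r),E_2(r))\ne(0,0)$. For such an $r$, check~\eqref{eq:c2} forces
$w=R(r)\sum_l\theta_lv_l$, and~\eqref{eq:c3} becomes
\[
\sigma E_1(r)+E_2(r)=0 .
\]
At most one $\sigma$ satisfies this equation. Since $k-1\le n-d_1$, Victor
accepts with probability at most
\[
\frac{3(k-1)+2n+2d_1}{|S|}\le\frac{5n-d_1}{|S|}<\frac{5n}{|S|}.
\]

\medskip\noindent\emph{Size and cost of the certificate:}
Besides the output, Peggy sends $d_1-d_k$ coefficients for the $t_j$ and
$d_1+1$ for $h$. She sends at most $n$ field elements for each of $(v_j)$,
$(a_j)$, $u$ and $w$. The total is at most $6n$.

Distinct positive integers with sum at most $n$ number at most $\sqrt{2n}$.
So the sequence $(d_j)$ has at most $\sqrt{2n}$ runs of equal values, and
$t_j=1$ inside each run. Victor's arithmetic operations are as follows.
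\begin{itemize}
\item Horner's rule gives all $f_j(r)$ and $a_j(r)$ in
  $\sum_j(4d_j-3)=4n-3k$ operations.
\item The value $h(r)$ takes $2d_1$ operations. The $t_j(r)$ and
  check~\eqref{eq:c1} take at most $2d_1$ more.
\item Both summands of $\theta_l$ are geometric progressions inside a run.
  With binary powering at the start of each run, the $\theta_l$ take
  $3k+o(n)$ operations. The sum $\eta$ takes $O(\log n)$.
\item Check~\eqref{eq:c2} takes $\mu(A)+3n$ operations, by the sparsity of the
  $v_l$.
\item In~\eqref{eq:c3}, the left side takes $2n$ operations. The right side
  takes $2k+o(n)$, using the nested form
  $a_1+\beta t_1(a_2+\beta t_2(\cdots))$.
\end{itemize}
The sum is $\mu(A)+9n+4d_1+2k+o(n)$, and $d_1+k\le n+1$. This completes the
proof of our main result.

\begin{theorem}\label{thm:frob}
For every $A\in\F^{n\times n}$, the protocol of Figure~\ref{fig:frob} is a
perfectly complete certificate for the Frobenius form of $A$. An incorrect
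form is accepted with probability less than $5n/|S|$, so the protocol is sound
over any field with at least $5n$ elements. It has four rounds, in which
Victor draws five field elements. Peggy sends at most $6n$ extra field
elements and the positions of at most $n$ entries. Victor performs one product
of $A$ by a vector and at most $13n+o(n)$ other arithmetic operations in $\F$.
\end{theorem}

\begin{remark}[Small fields]\upshape
The invariant factors do not change under field extension. If $\F$ is small,
the protocol can be run over an extension $L$ of degree $O(\log n)$ with
$|L|\ge20n$. As in~\cite[Sec.~4]{DKTV16}, the product by $A$ can stay over
$\F$. Victor applies a uniformly random $\F$-linear form $\pi:L\to\F$ to each
entry, and replaces~\eqref{eq:c2} by
$A\,\pi(w)\checks\pi(rw-\sum_l\theta_lv_l)$. A false equality survives with
probability at most $1/|\F|$. Over \emph{every} field, this gives a perfectly
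complete certificate with error at most $3/4$, one product by $A$ and
$\softO(n)$ other operations in $\F$.
\end{remark}

\noindent\emph{Work of the Prover:}
Eberly~\cite{Ebe00} computes a black box Frobenius decomposition with $O(n)$
matrix-vector products and $O(kn^2)$ other operations, by maintaining dual
bases of Krylov spaces. We adapt that method so that the generators are
sparse. We use that Pad\'e approximation, polynomial GCDs and non-singular
Hankel systems of size $d$ each cost $\softO(d)$
operations~\cite{BGY80,GG13}.

\begin{theorem}\label{thm:prover}
If $\F$ has at least $5n$ elements, a Las Vegas algorithm computes the
invariant factors and all of Peggy's messages in Figure~\ref{fig:frob} with an
expected $O(n)$ products of $A$ or $A^T$ by vectors and
$\softO(\min\{kn^2,n^\omega\})$ other operations in $\F$.
\end{theorem}

\begin{proof}
Let $|S|\ge5n$. Peggy follows the construction of Lemma~\ref{lem:exist}. With
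each $K_j$ she keeps a matrix $\Psi_j\in\F^{d_j\times n}$ such that
$\Psi_jK_j=I$ and $\Psi_jK_l=0$ for $l<j$. Given a row $\phi$ and target rows
$\tau_1,\ldots,\tau_j$, the \emph{sweep}
\[
\phi\leftarrow\phi+(\tau_l-\phi K_l)\Psi_l\qquad\text{for } l=1,\ldots,j
\]
ends with $\phi K_l=\tau_l$ for all $l\le j$. With zero targets it is a linear
projection onto $W_j^\perp$. Put $d_0=n$. Stage $j$ has three parts.

First, she projects a random row with entries in $S$ to
$\phi\in W_{j-1}^\perp$, so that $\phi f_j(A)=0$. For each irreducible factor
$p$ of $f_j$, the rows whose projection is annihilated by $(f_j/p)(A)$ form a
proper subspace. By~\eqref{eq:poly}, the least common denominator of the $n$
entries of $\phi R$ is thus $f_j$ with probability at least $1-d_j/|S|$.

Second, she computes $\phi A^i$ for $i<2d_{j-1}$ and recovers these $n$
denominators by Pad\'e approximation. She accumulates their least common
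multiple one entry at a time, and records the set $J$ of positions at which it
grows. Then $|J|\le d_j$, and the entries in $J$ already have least common
denominator $f_j$.

Third, she draws $v_j$ with random entries from $S$ on $J$ and zeros
elsewhere. Again each irreducible factor excludes a proper subspace, so
$\phi Rv_j$ has denominator $f_j$ with probability at least $1-d_j/|S|$. Then
$v_j$ has the property of Lemma~\ref{lem:sparse}, because
$g(A)v_j\in W_{j-1}$ makes $g\,\phi Rv_j$ a polynomial. Let $\Phi_j$ have rows
$\phi A^i$, $i<d_j$. These rows vanish on $W_{j-1}$. The Hankel matrix
$\Phi_jK_j$ is non-singular, since its sequence has a minimal generator of
degree $d_j$. She keeps $\Psi_j=(\Phi_jK_j)^{-1}\Phi_j$ in this factored form.

All stages succeed with probability at least $1-2n/|S|\ge3/5$. Apart from the
sweeps, they use $O(n)$ products and $\softO(n\sum_jd_{j-1})=\softO(n^2)$
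other operations. A sweep costs $\softO(n^2)$. There are $k$ of them, and $k$
more give the $u_j$. This is $\softO(kn^2)$ in all.

For the bound $\softO(n^\omega)$, she draws $n$ random rows at the start and
forms each $\Psi_j$ explicitly, in $O(nd_j^{\omega-1})$ operations. She treats
the stages $1,\ldots,n$ by recursive halving, the stages after the $k$-th
being empty. The first half of an interval returns a pair $(K',\Psi')$. The
rows of the second half are multiplied by $I-K'\Psi'$, and that half returns
$(K'',\Psi'')$ with $\Psi''K'=0$. The interval returns
\[
\bar K=[K'\ \ K''],\qquad
\bar\Psi=\begin{bmatrix}\Psi'-(\Psi'K'')\Psi''\\ \Psi''\end{bmatrix},
\]
for which $\bar\Psi\bar K=I$ and
$I-\bar K\bar\Psi=(I-K'\Psi')(I-K''\Psi'')$. An interval with $m$ stages and
total degree $d$ costs $O(n(m+d)^{\omega-1})$, so each level of the recursion
costs $O(n^\omega)$. The root returns $K^{-1}$, which contains the rows
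$u_j^T$.

Peggy abandons an attempt if a degree is out of range or a Hankel matrix is
singular. Otherwise she tests \eqref{eq:dual}, \eqref{eq:kill} and the
divisibilities, within the same bounds. By Lemma~\ref{lem:criterion}, data
that pass are correct. As $k$ is unknown, she limits the $i$-th attempt to
$2^i$ stages, and switches to the recursive method once $2^i>n^{\omega-2}$.
An attempt with enough stages fails with probability at most $2/5<1/2$, so the
expected cost is as claimed.

The responses need $O(n)$ more products and $O(n^2)$ operations. The $a_j$
come from $u_j^TA^iv$ for $i<d_j$, and $h$ comes from $u^TA^iv_l$ for
$i<2d_1$. Finally
$w=g(A)\sum_l(\sigma\alpha^{l-1}+\gamma^{l-1}r^{d_l})v_l$, with
$g=(f_1(\lambda)-f_1(r))/(\lambda-r)$.
\end{proof}

\section{Certificates for the minimal polynomial, the determinant and the rank}
\label{sec:cons}

One run of Figure~\ref{fig:frob} yields all the quantities considered
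in~\cite{DKTV16}, and singular matrices need no separate treatment.

\begin{corollary}\label{cor:all}
Let $|S|\ge5n$. The following have perfectly complete four-round certificates
with linear communication and error less than $5n/|S|$:
\begin{enumerate}
\item the minimal polynomial, the determinant and the rank of $A$, together,
  verified in $\mu(A)+13n+o(n)$ operations;
\item the characteristic polynomial of $A$, verified in $\mu(A)+15n+o(n)$
  operations;
\item the similarity or non-similarity of two $n\times n$ matrices $A$ and
  $A'$, verified in $\mu(A)+\mu(A')+26n+o(n)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
The minimal polynomial is $f_1$, the nullity is the number of $j$ with
$f_j(0)=0$, and $\det(A)=(-1)^n\prod_jf_j(0)$. The product adds $k$ operations
to the count in Section~\ref{sec:frob}, and $4d_1+3k\le4n+4$.

For the second item, Peggy also commits to a monic polynomial $c$ of degree
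$n$. Victor checks $c(r)\checks\prod_jf_j(r)$ in $2n+k$ operations. If the
$f_j$ are correct, a wrong $c$ passes for fewer than $n$ values of $r$.

For the third, the two Frobenius forms are certified in parallel and compared.
A false conclusion requires one of the two commitments to be incorrect.
\end{proof}

Table~\ref{tab:recap} compares these bounds with the earlier ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l||c|c|c|}
\hline
Certified object&Source&Verifier&Rounds&Field size\\ \hline\hline
Minimal polynomial&\cite[Sec.~5]{DKTV16}&$\mu(A)+13n$&2&$\Omega(n)$\\
\quad with perfect completeness&\cite[Sec.~5]{DKTV16}&$2\mu(A)+26n$&2&$\ge5n-2$\\
Determinant&\cite[Sec.~7]{DKTV16}&$\mu(A)+13n+o(n)$&1&$\ge n^2-n$\\
Determinant&\cite{DKLP20}&$\mu(A)+O(n)$&$O(n)$&any\\ \hline
All invariant factors&Theorem~\ref{thm:frob}&$\mu(A)+13n+o(n)$&4&$\ge5n$\\ \hline
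\end{tabular}
\caption{Certificates with linear communication for an $n\times n$ matrix}
\label{tab:recap}
\end{table}

\section{A certificate for the Smith form}\label{sec:smith}

Let $M\in\Z^{n\times n}$, $n\ge2$, have at most $N$ non-zero entries, each of
absolute value at most $2^b$, where $N\ge n$ and $b\ge1$. A rectangular matrix
is first padded with zeros. In this section $\softO$ hides powers of
$\log(nb)$. Let $\Delta_j$ be the GCD of the $j\times j$ minors of $M$, with
$\Delta_0=1$ and $\Delta_j=0$ for every $j$ above the rank. Then
$\Delta_j\mid\Delta_{j+1}$, and the non-zero entries of the Smith form are the
$\Delta_j/\Delta_{j-1}$.

Together the $\Delta_j$ may have on the order of $n^2$ bits, so they cannot be
sent one by one. We will only send residues modulo the quotients
$\Delta_{j+1}/\Delta_j$, whose sizes add up to $\softO(nb)$.

To reach the $\Delta_j$ we follow Giesbrecht's Smith form
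algorithm~\cite{Gie01}. It reads them from characteristic polynomials after a
diagonal and Toeplitz preconditioning, and uses extension rings to handle
small primes. We prove the variant that we need.

Put $B=36n^2$ and $\nu=\lceil\log_2B\rceil$, and let $\mathcal L$ be the set
of the first $\nu^2$ primes. For $\ell\in\mathcal L$ let $\OO_\ell=\Z[\zeta]$,
where $\zeta$ is a primitive $\ell$-th root of unity. \emph{Coordinates} refer
to the basis $1,\zeta,\ldots,\zeta^{\ell-2}$. A \emph{trial} consists of a
prime $\ell\in\mathcal L$, two diagonal matrices $X,Y$ and a Toeplitz matrix
$T$ over $\OO_\ell$, with all coordinates in $\{0,\ldots,B-1\}$. It defines
elements $c_j\in\OO_\ell$ by
$\det(I_n+\lambda XTYM)=\sum_jc_j\lambda^j$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
c_j=\sum_{|I|=|J|=j}\ \prod_{i\in I}X_{ii}\ \prod_{i\in J}Y_{ii}\
\det(T_{I,J})\det(M_{J,I}).
\end{equation}
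In particular $\Delta_j$ divides every coordinate of $c_j$.

These coordinates, and the minors of $M$, are bounded in absolute value by
\[
\Lambda=\bigl(n^2\,2^b\,(B\max\mathcal L)^3\bigr)^n,
\qquad \log\Lambda=\softO(nb).
\]
Indeed, with $\zeta$ treated as a variable, the $1$-norm of $c_j$ is at most
$n^j(n2^b(B\ell)^3)^j$. Reduction modulo $\zeta^\ell-1$ does not increase this
norm, and each coordinate is a difference of two reduced coefficients.

A list of trials is \emph{faithful} if, for every $j$, the GCD of all the
coordinates of all its $c_j$ equals $\Delta_j$. Adding trials to a faithful
list keeps it faithful.

\begin{lemma}\label{lem:faithful}
Let $\kappa=\lceil\log_2(8n(1+\log_2\Lambda))\rceil$. A list with $2\kappa$
independent uniformly random trials for each $\ell\in\mathcal L$ is faithful
with probability at least $7/8$.
\end{lemma}

\begin{proof}
Fix $j\ge1$ with $\Delta_j\ne0$, and fix a prime $p$. We claim that for some
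$\ell\in\mathcal L$, a random trial has $c_j/\Delta_j\notin p\OO_\ell$ with
probability at least $1/2$.

View $c_j/\Delta_j$ as an integer polynomial of degree $3j$ in the entries of
$X$, $Y$ and $T$. In a square submatrix of the generic Toeplitz matrix, the
variable in the lower left corner occurs only once. By induction on the size,
every $\det(T_{I,J})$ is non-zero modulo $p$. The monomials in $X$ and $Y$
in~\eqref{eq:CB} are distinct, and some $\det(M_{J,I})/\Delta_j$ is prime to
$p$. So our polynomial is non-zero modulo $p$.

We now find $\ell$ and a prime ideal $\mathfrak p$ of $\OO_\ell$ above $p$
such that a random entry takes each residue with probability at most $1/(6n)$.
If $p\ge B$, take $\ell=2$, for which $\OO_\ell=\Z$. If $p<B$, consider the
product of $p$ and of all $p^i-1$ with $1<p^i<B$. It is less than
$2^{\nu^2}$, so some $\ell\in\mathcal L$ does not divide it. The order $e$ of
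$p$ modulo $\ell$ then satisfies $p^e\ge B$, and $1,\ldots,\zeta^{e-1}$ is a
basis of $\OO_\ell/\mathfrak p$ over $\Z/p\Z$. Conditioning on the coordinates
after the first $e$, each residue has probability at most
\[
(1/p+1/B)^e\le p^{-e/2}\le B^{-1/2}=1/(6n).
\]
Here the first inequality follows from $B\ge36$ for $p\le3$, and from
$2/p\le p^{-1/2}$ for $p\ge5$. The usual induction for the
DeMillo--Lipton/Schwartz/Zippel lemma bounds the probability of a zero modulo
$\mathfrak p$ by the degree times this quantity. That is at most
$3j/(6n)\le1/2$, which proves the claim.

Split the list into two halves, each with $\kappa$ trials for every $\ell$.
By the claim for $p=2$, the first half gives a non-zero coordinate of some
$c_j/\Delta_j$, except with probability $2^{-\kappa}$. This coordinate has at
most $\log_2\Lambda$ prime divisors. Each of them divides all the coordinates
of the $c_j/\Delta_j$ of the second half with probability at most
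$2^{-\kappa}$. Summing over $j$, the list fails with probability at most
$n(1+\log_2\Lambda)2^{-\kappa}\le1/8$.
\end{proof}

Let $P\ge80n$ be a sufficiently large fixed power of $nb$. The protocol is the
following, and Victor enforces all the stated size bounds.
\begin{enumerate}
\item Peggy sends the rank $\rho\le n$ and the positive entries
  $s_1,\ldots,s_\rho$ of the Smith form, whose product is at most $\Lambda$.
  She adds a faithful list of the length given in Lemma~\ref{lem:faithful}.
  We put $s_j=0$ for $j>\rho$ and $D_j=s_1\cdots s_j$.
\item Victor appends a random list as in Lemma~\ref{lem:faithful}. For each
  trial, Peggy sends $g_1,\ldots,g_\rho\in\OO_\ell$. For $j<\rho$, $g_j$ is
  $c_j/D_j$ with its coordinates reduced into $[0,s_{j+1})$. The last one is
  $g_\rho=c_\rho/D_\rho$, with coordinates bounded by $\Lambda$. For each
  $1\le j\le\rho$, Victor checks that $s_{j+1}$ and the coordinates of the
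  $g_j$ of all trials have GCD equal to $1$. We put $g_0=1$, and $g_j=0$ for
  $j>\rho$.
\item Victor sends random bits $y_1,\ldots,y_{\rho-1}$. For each trial, Peggy
  sends $Q\in\OO_\ell$, with coordinates bounded by $n(\Lambda+1)$, and claims
  that
  \begin{equation}\label{eq:ident}
  Q=\sum_{1\le j<\rho}y_j\,\frac{c_j-D_jg_j}{D_{j+1}},\qquad
  c_j=D_jg_j\quad(\rho\le j\le n).
  \end{equation}
\item Victor sends a random prime $q\in[P,2P]$ that does not divide $D_\rho$,
  and for each $\ell$ a prime ideal $\mathfrak q$ of $\OO_\ell$ above $q$. For
  each trial, Peggy certifies the characteristic polynomial of $-XTYM$ over
  $\OO_\ell/\mathfrak q$ by Corollary~\ref{cor:all}, with $|S|=80n$. Its
  coefficients are the $c_j$ modulo $\mathfrak q$, and Victor
  checks~\eqref{eq:ident} modulo $\mathfrak q$.
\end{enumerate}
The passage to a random residue field after the commitment is the technique
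of~\cite{DK14}.

\begin{theorem}\label{thm:smith}
Let $M\in\Z^{n\times n}$, of any rank, have at most $N\ge n$ non-zero entries,
each of absolute value at most $2^b$. The above protocol certifies the Smith
form of $M$ in seven rounds. It is perfectly complete, and it accepts an
incorrect form with probability at most $3/4$. The communication is
$\softO(nb)$ bits. Victor performs an expected $\softO(Nb)$ bit operations,
and Peggy runs in expected polynomial time.
\end{theorem}

\begin{proof}
If Peggy is honest, then $D_j=\Delta_j$, and the joint list is faithful
because her own list is. For $j\le\rho$ the coordinates of the $c_j/D_j$ are
integers with GCD $1$, so Step~2 succeeds. Each quotient in~\eqref{eq:ident}
lies in $\OO_\ell$ and has coordinates bounded by $\Lambda+1$. The
certificates of Step~4 are perfectly complete, so Victor always accepts.

For soundness, suppose that the committed form is incorrect. Except with
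probability $1/8$ the joint list is faithful, thanks to Victor's part. Assume
this, and assume that Step~2 succeeds. We claim that some trial violates one
of the conditions
\begin{equation}\label{eq:cong}
c_j-D_jg_j\in D_{j+1}\OO_\ell\qquad(1\le j\le n).
\end{equation}
Otherwise $c_j=0$ for all $j>\rho$ in every trial, so $\Delta_j=0=D_j$ for
$j>\rho$. For $1\le j\le\rho$, faithfulness, \eqref{eq:cong} and the check of
Step~2 give
\[
\operatorname{GCD}(\Delta_j,D_{j+1})
=D_j\cdot\operatorname{GCD}(s_{j+1},\text{ coordinates of all the } g_j)=D_j .
\]
If $\Delta_{j+1}=D_{j+1}$, the left side is $\Delta_j$, because
$\Delta_j\mid\Delta_{j+1}$. By descending induction $\Delta_j=D_j$ for all
$j$, and the committed form would be correct. This proves the claim.

Fix a trial and an index $j$ that violate~\eqref{eq:cong}. If $j\ge\rho$, one
of the identities~\eqref{eq:ident} is false. If $j<\rho$, flipping $y_j$
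changes the sum in~\eqref{eq:ident} by an element outside $\OO_\ell$. With
probability at least $1/2$ that sum is then outside $\OO_\ell$, and the first
identity is false for every $Q$ that Peggy can send.

Take the difference of the two sides of a false identity, multiplied by
$D_\rho$ if it is the first one. This is a non-zero element of $\OO_\ell$ with
coordinates bounded by $4n\Lambda^2$, fixed before $q$ is drawn. Its norm is a
non-zero integer of $\softO(nb)$ bits, and the element can lie in
$\mathfrak q$ only if $q$ divides this norm. The interval $[P,2P]$ contains
$\Omega(P/\log P)$ primes, of which $\softO(nb)$ divide the norm or $D_\rho$.
By the choice of $P$, the identity stays false modulo $\mathfrak q$ except
with probability $1/16$. Peggy must then get a wrong characteristic polynomial
accepted for this trial, which has probability less than $5n/|S|=1/16$. The
total error is at most $1/8+1/2+1/16+1/16=3/4$.

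Steps 2, 3 and 4 each open one round. The certificates of Step~4 run in
parallel and add four more. The number of trials and the primes $\ell$ are
polylogarithmic in $nb$, and a trial is described by $\softO(n)$ bits. Since
$\sum_{j\le\rho}\log s_j\le\log\Lambda$, the $g_j$ and $Q$ take $\softO(nb)$
bits in all. With fast arithmetic~\cite{GG13}, the product $D_\rho$, the GCDs
and the reductions modulo $\mathfrak q$ cost $\softO(nb)$ bit operations. The
other $D_j$ are only ever formed modulo $q$, from the residues of the $s_j$.
Victor finds $q$ by sampling, and obtains $\mathfrak q$ by factoring the
$\ell$-th cyclotomic polynomial modulo $q$, within the same expected bound.
Reducing $M$ costs $\softO(Nb)$. Each certificate of Step~4 needs one product
by $M$, one Toeplitz product and $O(n)$ more operations, in a field whose
elements have polylogarithmic size.

Finally, Peggy computes the Smith form in polynomial time~\cite{KB79}, and
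likewise the characteristic polynomials of the trials. She can therefore test
faithfulness, and Lemma~\ref{lem:faithful} gives her a faithful list after an
expected constant number of draws. Theorem~\ref{thm:prover} covers Step~4.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BGY80} R.~P. Brent, F.~G. Gustavson and D.~Y.~Y. Yun. Fast solution
of Toeplitz systems of equations and computation of Pad\'e approximants.
\emph{J. Algorithms}, 1, 1980.

\bibitem{Dum18} J.-G. Dumas. Proof-of-work certificates that can be
efficiently computed in the cloud. In \emph{CASC 2018}. arXiv:1806.11293.

\bibitem{DK14} J.-G. Dumas and E. Kaltofen. Essentially optimal interactive
certificates in linear algebra. In \emph{ISSAC 2014}, pages 146--153.
arXiv:1401.4567.

\bibitem{DKLP20} J.-G. Dumas, E. Kaltofen, D. Lucas and C. Pernet.
Elimination-based certificates for triangular equivalence and rank profiles.
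\emph{J. Symbolic Comput.}, 98, 2020. arXiv:1909.05692.

\bibitem{DKTV16} J.-G. Dumas, E. Kaltofen, E. Thom\'e and G. Villard. Linear
time interactive certificates for the minimal polynomial and the determinant
of a sparse matrix. In \emph{ISSAC 2016}, pages 199--206. arXiv:1602.00810.

\bibitem{Ebe00} W. Eberly. Black box Frobenius decompositions over small
fields. In \emph{ISSAC 2000}.

\bibitem{Ebe16} W. Eberly. Selecting algorithms for black box matrices:
checking for matrix properties that can simplify computations. In
\emph{ISSAC 2016}. arXiv:1607.04499.

\bibitem{GG13} J. von zur Gathen and J. Gerhard. \emph{Modern Computer
Algebra}. Cambridge University Press, third edition, 2013.

\bibitem{Gie01} M. Giesbrecht. Fast computation of the Smith form of a sparse
integer matrix. \emph{Comput. Complexity}, 10, 2001.

\bibitem{GKR08} S. Goldwasser, Y.~T. Kalai and G.~N. Rothblum. Delegating
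computation: interactive proofs for muggles. In \emph{STOC 2008}.

\bibitem{KB79} R. Kannan and A. Bachem. Polynomial algorithms for computing
the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J.
Comput.}, 8, 1979.

\bibitem{KS93} T. Kimbrel and R.~K. Sinha. A probabilistic algorithm for
verifying matrix products using $O(n^2)$ time and $\log_2n+O(1)$ random bits.
\emph{Inform. Process. Lett.}, 45, 1993.

\bibitem{LNPRR21} D. Lucas, V. Neiger, C. Pernet, D.~S. Roche and
J. Rosenkilde. Verification protocols with sub-linear communication for
polynomial matrix operations. \emph{J. Symbolic Comput.}, 105, 2021.
arXiv:1807.01272.

\bibitem{Lue67} D.~G. Luenberger. Canonical forms for linear multivariable
systems. \emph{IEEE Trans. Automat. Control}, 12, 1967.

\bibitem{Ols14} A. Olshevsky. Minimal controllability problems. \emph{IEEE
Trans. Control Netw. Syst.}, 1, 2014. arXiv:1304.3071.

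\bibitem{Vil97} G. Villard. Fast parallel algorithms for matrix reduction to
normal forms. \emph{Appl. Algebra Engrg. Comm. Comput.}, 8, 1997.

\bibitem{Vil00} G. Villard. Computing the Frobenius normal form of a sparse
matrix. In \emph{CASC 2000}.

\bibitem{Wie86} D.~H. Wiedemann. Solving sparse linear equations over finite
fields. \emph{IEEE Trans. Inform. Theory}, 32, 1986.

\end{thebibliography}
\end{document}
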